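# No End to the Game: Conditional Undecidability of Linear Time Query Evaluation under TGD Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmeli, Lutz and Przybyłko classified linear time evaluation of conjunctive queries under two restricted classes of tuple-generating dependencies (TGDs). They asked whether this can be done for all frontier-guarded TGDs, and for all non-recursive sets of TGDs. We show that neither class admits an effective classification, assuming the vertex-unbalanced triangle detection (VUTD) hypothesis. Under this hypothesis, for every fixed Boolean query with a cyclic core, such as the triangle query, it is undecidable whether the query can be evaluated in linear time on the databases that satisfy a given set of frontier-guarded TGDs. This holds even for TGDs of bounded size and arity. When the query is part of the input, a single non-recursive full TGD suffices for undecidability. In both cases, the linear time instances are not even recursively enumerable. Undecidability for the two classes already follows from a consequence of VUTD: some Boolean query cannot be evaluated in linear time on batches of polynomially many small databases, whatever the polynomial.

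## 1 Introduction

Without constraints, linear time evaluation of Boolean conjunctive queries (CQs) is well understood. Yannakakis's algorithm handles the acyclic queries [19]. A query whose core is cyclic has no linear time algorithm unless, for some $j\ge3$, $j$-hypercliques in $(j-1)$-uniform hypergraphs on $m$ vertices can be detected in time $O(m^{j-1})$ [7, 11]. Similar dichotomies are known for other tasks, such as enumerating the answers to self-join free queries [3]. All of them are *effective*: granted the hardness assumption, an algorithm can inspect a query and report on which side it falls.

Integrity constraints can make more queries easy, and several works ask whether such dichotomies survive. For functional dependencies, see Carmeli and Kröll [9] and Deeds et al. [14]. For tuple-generating dependencies (TGDs), Barceló, Gottlob and Pieris [6] studied the natural sufficient condition, equivalence to an acyclic CQ. It is undecidable under full TGDs, but decidable under guarded TGDs and under non-recursive sets of TGDs. Barceló et al. [5] characterized fixed-parameter tractability under frontier-guarded TGDs of bounded arity and bounded head size, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. Closest to our work, Carmeli, Lutz and Przybyłko [10] obtained effective linear time dichotomies for two classes. The first consists of the frontier-guarded TGDs that are full. The second consists of the non-recursive sets of TGDs with at most binary heads or at most two frontier variables. They close by asking whether classifications exist for all frontier-guarded TGDs and for all non-recursive sets.

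In this paper, we show that neither class has an effective classification, assuming the vertex-unbalanced triangle detection (VUTD) hypothesis of Bringmann and Carmeli [8], which is also used in [10]. Our main result concerns frontier-guarded TGDs. Assume VUTD and fix any Boolean CQ with a cyclic core. Then it is undecidable whether a given set of frontier-guarded TGDs makes this query evaluable in linear time (Theorem 9 and Corollary 12). The TGDs we use have bounded arity and bounded size, so they lie in the class for which [5] characterizes fixed-parameter tractability. Our second result is that, under the same hypothesis and with the query as part of the input, the problem is undecidable for a single non-recursive full TGD (Theorem 14).

In both cases, the linear time instances are not recursively enumerable. Thus no sound and effective calculus of optimization rules finds all of them. Since our queries are Boolean, the results apply to all five evaluation modes of [10].

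Some hardness assumption is unavoidable, because the problem would be trivial if every Boolean CQ had a linear time algorithm. To obtain undecidability for the two classes, we need only a consequence of VUTD that we call the *batch hypothesis*. It says that there is a Boolean CQ that cannot be evaluated on $n^K$ independent databases of size $n$ in total time $O(n^{K+1})$, for any $K$. Several hypotheses about the near-optimality of exhaustive search have recently been refuted [1, 15]. Ours is of a different kind, as it only excludes linear time. We do not know whether the hyperclique assumption stated above would suffice for our results.

The main proof starts from an observation in [10, Section 3]: constraints can make many checks interchangeable, so that an algorithm needs to run only one of them. We make this quantitative. If a database holds the data for many interchangeable checks, then the data for one of them is small. A database can therefore be hard only if the sizes of its parts satisfy certain inequalities. With recursion, these inequalities simulate products of max-plus matrices, for which undecidability goes back to Krob [18]. We use the version of Daviaud, Guillon and Merlet [13]. The proof for non-recursive TGDs is much shorter. It reduces from bag containment of CQs, recently shown undecidable by Chen [12] and by Konstantinidis, Li and Mogavero [16].

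## 2 Preliminaries

**Databases and Queries.** We write $[n]$ for $\{1,\dots,n\}$. A *database* $D$ is a finite set of relational facts, and $|D|$ is their number. All CQs are Boolean and contain no constants. The *canonical database* $D_q$ of a CQ $q$ has the atoms of $q$ as its facts. A *match* of $q$ in $D$ is a homomorphism from $D_q$ to $D$. We write $\#q(D)$ for the number of matches, and call $q$ *true* in $D$ if there is one. The direct product of databases satisfies $\#q(D\times D')=\#q(D)\cdot\#q(D')$.

A CQ is *acyclic* if it has a join tree, and *cyclic* otherwise. It is a *core* if all endomorphisms of its canonical database are automorphisms. Every CQ is equivalent to a core, unique up to isomorphism. The *components* of a CQ are the maximal sets of atoms that are connected through shared variables. The components of a core are cores, and a cyclic CQ has a cyclic component.

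Let $p$ be a CQ with variables $\bar y$, let $\bar u$ be a tuple of further variables, and let $\tau$ be a label. We write $p^\tau(\bar u;\bar y)$ for the conjunction obtained from $p$ by replacing every atom $S(\bar z)$ with $S^\tau(\bar u,\bar z)$, where $S^\tau$ is a fresh symbol determined by $S$ and $\tau$. The relations $S^\tau$ store one database for $p$ per value of $\bar u$.

**TGDs.** A *TGD* is a sentence $\forall\bar x\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$ whose *body* $\phi$ and *head* $\psi$ are conjunctions of atoms. Its *frontier* consists of the variables that occur on both sides. A TGD is *frontier-guarded* if some body atom contains the frontier [4], and *full* if $\bar z$ is empty. A set of TGDs is *non-recursive* if the relation symbols can be ordered so that, in every TGD, all body symbols strictly precede all head symbols. Sets of TGDs are finite.

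We omit universal quantifiers. A CQ that is written inside a TGD without its variables stands for a copy of its atoms on variables that occur nowhere else in that TGD. In the head, these variables are existentially quantified.

**Query Evaluation.** A CQ $q$ is *linear w.r.t.* a set of TGDs $\mathcal T$ if some algorithm decides in time $O(|D|)$ whether $q$ is true in $D$, for all databases $D$ that satisfy $\mathcal T$. The algorithm and the hidden constant may depend on $q$ and $\mathcal T$. For Boolean CQs, single-testing, all-testing, counting, direct access and enumeration all amount to this task.

As in [10], we use the word-RAM with words of logarithmic length. Radix sort then allows us to group tuples, rename constants, and compute semijoins in linear time. In particular, from a list of $O(|D|)$ assignments to the variables of a fixed CQ, we can select the matches in time $O(|D|)$.

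**Hardness Assumptions.** The *VUTD hypothesis* [8] states that, for every constant $\alpha\in(0,1]$, no algorithm detects a triangle in time $O(N^{1+\alpha})$ in tripartite graphs with parts of sizes $N$, $\Theta(N^\alpha)$ and $\Theta(N^\alpha)$. Our reductions start from the following problem.

**Definition 1.** An *$(n,K)$-batch* for a CQ $p$ is a family $(D_\beta)_{\beta\in[n]^K}$ of databases over the schema of $p$, each with at most $n$ facts and with constants from $[n]$. It is *positive* if $p$ is true in some $D_\beta$. We call $p$ *batch-hard* if there is no $K\ge1$ for which positivity of $(n,K)$-batches can be decided in time $O(n^{K+1})$.

The *batch hypothesis* states that some CQ is batch-hard. If it fails, then for every $k$ there is a $K$ such that linear time suffices to decide whether any of $n^K$ unrelated graphs of size $n$ contains a $k$-clique. If $p$ is batch-hard, then so is the connected CQ obtained by adding one new variable to all atoms of $p$, and so is the core of that CQ. The hypothesis thus provides a connected batch-hard core.

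**Proposition 2.** *Assuming VUTD, every cyclic core is batch-hard. In particular, VUTD implies the batch hypothesis.*

*Proof.* Let $p$ be a cyclic core. We use the reduction behind the known lower bound for $p$, due to Brault-Baron [7] for self-join free CQs and extended to cores in [11]. It provides a $j\ge3$ with the following property. From a $(j-1)$-uniform hypergraph on $O(m)$ vertices, one can compute in time $O(m^{j-1})$ a database in which $p$ is true if and only if the hypergraph has a $j$-hyperclique.

Suppose that $(n,K)$-batches for $p$ can be decided in time $O(n^{K+1})$, and let $1/\alpha=(j-1)K+j-2$. Take an instance of triangle detection for this $\alpha$. After adding isolated vertices, its parts satisfy $|V_1|=m^{1/\alpha}$ and $|V_2|=|V_3|=m$, where $m=\Theta(N^\alpha)$. Split $V_1$ into $m^{(j-1)K}$ groups, and identify each group with $[m]^{j-2}$.

We encode the triangles of each group as hypercliques, following an idea from [8]. The hypergraph has $j$ parts: $j-2$ copies of $[m]$, and $V_2$ and $V_3$. A vertex $u$ of the group is viewed as a set with one element from each copy of $[m]$. For all such $u$, all $y\in V_2$ and all $z\in V_3$, we include

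- $u\cup\{y\}$ if $uy$ is an edge, and $u\cup\{z\}$ if $uz$ is an edge;
- $(u\setminus\{c\})\cup\{y,z\}$ for every $c\in u$, if $yz$ is an edge.

A $j$-hyperclique has one vertex in each part, so the hypercliques correspond to the triangles that meet the group.

Apply the reduction to each hypergraph and rename constants. We obtain $m^{(j-1)K}$ databases, each with at most $n$ facts and with constants from $[n]$, for some $n=\Theta(m^{j-1})$ with $n\ge m^{j-1}$. Adding empty databases gives an $(n,K)$-batch that is positive if and only if the graph has a triangle. The total time is $O(m^{(j-1)(K+1)})=O(N^{1+\alpha})$, contradicting VUTD. ∎

## 3 Warming Up

We illustrate how the two classes of TGDs give rise to linear time algorithms. Let $q_\triangle\leftarrow R_1(x_1,x_2),R_2(x_2,x_3),R_3(x_3,x_1)$.

**Example 3.** The TGD $q_\triangle\wedge R_1(u,v)\to\exists z\,(R_2(v,z)\wedge R_3(z,u))$ is frontier-guarded. It says that if there is any triangle, then every $R_1$-fact lies in one. To evaluate $q_\triangle$, it suffices to check a single $R_1$-fact, which takes linear time.

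**Example 4.** Consider the non-recursive full TGDs
$$R_1(x,y)\wedge R_1(x,y')\to V_1(x,y,y'),\qquad R_3(z,x)\wedge R_3(z',x)\to V_3(x,z,z').$$
Let $d_1(x)$ be the out-degree of $x$ in $R_1$, and let $d_3(x)$ be its in-degree in $R_3$. The join of $R_3$ and $R_1$ has size
$$\sum_x d_1(x)d_3(x)\le\tfrac12\sum_x\big(d_1(x)^2+d_3(x)^2\big)\le\tfrac12\big(|V_1|+|V_3|\big).$$
So $q_\triangle$ is again linear, this time because of a counting inequality.

In neither example is $q_\triangle$ equivalent to an acyclic CQ under the TGDs. To see this, compare $D_{q_\triangle}$ with the directed six-cycle labeled $R_1,R_2,R_3,R_1,R_2,R_3$. For Example 4, add the required $V_1$- and $V_3$-facts to both. Both databases then satisfy the TGDs, and $q_\triangle$ is true only in the first. However, every match of an acyclic CQ in the first lifts to the second, atom by atom along a join tree.

The next example contains the mechanism behind our main result.

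**Example 5.** For a CQ $q$, consider the frontier-guarded TGDs
$$q\to\exists r\,A(r),\qquad\qquad q^+(w,x;\bar y)\to q,$$
$$q\wedge A(r)\to\exists x\,w\,\bar y\ \big(B(x)\wedge O(r,w,\bar y)\wedge q^+(w,x;\bar y)\big).$$
If $A$ is empty, then $q$ is false. Otherwise, choose the $r\in A$ that starts the fewest $O$-facts, of which there are at most $|D|/|A|$. Combine these facts with all $x\in B$ and check $q^+$. The TGDs guarantee that some check succeeds if and only if $q$ is true. This takes time $O(|D|+|D|\cdot|B|/|A|)$.

The TGDs of Example 5 do not force $B$ to be larger than $A$. But $B$ must be larger than $A$ in the databases on which $q$ is *hard*. We will chain requirements of this kind so that it is undecidable whether a finite database can meet all of them.

## 4 Register Systems

The following definition isolates the arithmetic that we need. A register will correspond roughly to the logarithm of the size of a set such as $A$ or $B$.

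**Definition 6.** A *register system* with $d$ registers is a finite directed multigraph with a distinguished *root*. Its vertices are called *states* and its edges are called *moves*. Every state has an outgoing move, and every move $e$ carries a set $\Delta_e\subseteq[d]\times\{\frac12,2\}\times[d]$ of *demands*.

A *configuration* is a pair $(s,v)$ of a state and a vector $v\in\mathbb N^d$, where $0\in\mathbb N$. A move $e$ from $s$ to $s'$ gives a *step* from $(s,v)$ to $(s',v')$ if
$$v'_j>g\cdot v_i\qquad\text{for all }(i,g,j)\in\Delta_e .$$
A *loop* is a non-empty sequence of steps that ends in the configuration in which it starts.

Let $M_1,\dots,M_7$ be square matrices of the same dimension over $\mathbb Z\cup\{-\infty\}$. A non-empty word $a_1\cdots a_m$ over $[7]$ is *negative* if
$$M_{a_1}[i_0,i_1]+\dots+M_{a_m}[i_{m-1},i_m]<0$$
for all indices $i_0,\dots,i_m$. In other words, all entries of the max-plus product of the matrices are negative.

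**Theorem 7** ([13, Theorem 2]). *It is undecidable whether seven given $554\times554$ matrices over $\mathbb Z\cup\{-\infty\}$ have a negative word.*

Since one can search for a negative word, the instances without one are not recursively enumerable.

**Lemma 8.** *From seven such matrices one can compute a register system with $554^2$ registers, and with at most seven moves leaving each state, such that:*

1. *if there is no negative word, then the system has no loop;*
2. *if there is a negative word, then the system has a loop that visits every state.*

*Proof.* The registers are the pairs $(i,i')\in[554]^2$. Let $G\ge1$ be an integer that bounds the absolute values of the finite entries. For each $a\in[7]$, the system has a cycle of $2G+2$ moves through the root. The seven cycles share no other state. Each finite entry $M_a[i,i']$ contributes one demand to each move of the $a$-th cycle:

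- the first move gets $((i,i),2,(i,i'))$;
- the next $G+M_a[i,i']$ moves get $((i,i'),2,(i,i'))$;
- the next $G-M_a[i,i']$ moves get $((i,i'),\frac12,(i,i'))$;
- the last move gets $((i,i'),\frac12,(i',i'))$.

A *thread* of a walk $e_1\cdots e_m$ is a sequence of demands $(j_{t-1},g_t,j_t)\in\Delta_{e_t}$, for $t\in[m]$. Its *gain* is $g_1\cdots g_m$. The threads of the $a$-th cycle correspond to the finite entries $M_a[i,i']$. Such a thread leads from $(i,i)$ to $(i',i')$ and has gain $4^{M_a[i,i']}$. Words correspond to closed walks from the root. Hence a word is negative if and only if all threads of its walk have gain less than $1$, and in that case they have gain at most $\frac14$.

For Point 1, suppose that there is a loop. It visits the root, so we may start it there, and it then follows the walk of some word $\omega$. For each demand $(i,g,j)$ in a step from $v$ to $v'$, integrality gives $v'_j\ge gv_i+\frac12$. Let $B$ bound all numbers $v_i+\frac14$ on the loop, and let $\varepsilon=1/(8B)$. Since $g\le2$,
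$$v'_j+\tfrac14\ \ge\ g\,(v_i+\tfrac14)+\tfrac14\ \ge\ (1+\varepsilon)\,g\,(v_i+\tfrac14).$$
A thread of length $m$ and gain $\gamma$ along repetitions of the loop therefore satisfies $B\ge(1+\varepsilon)^m\gamma/4$. For large $m$ this forces $\gamma<1$, so a sufficiently high power of $\omega$ is negative.

For Point 2, let $\omega$ be negative. Then $\omega^{7G+1}$ followed by the letters $1,\dots,7$ is also negative. Its walk $e_1\cdots e_\ell$ visits every state. Let $u^0_j=1$. For $t\in[\ell]$, let $u^t_j$ be the largest gain of a thread of $e_1\cdots e_t$ that ends in register $j$, or $0$ if there is none. Then $u^t_j\ge g\,u^{t-1}_i$ for all $(i,g,j)\in\Delta_{e_t}$, and $u^\ell_j\le\frac14$. Put
$$v^t_j=u^t_j+\tfrac12\cdot3^{\,t-\ell}.$$
As $g<3$, we get $v^t_j>g\,v^{t-1}_i$ for all $(i,g,j)\in\Delta_{e_t}$. Moreover, $v^\ell_j\le\frac34<v^0_j$, so these inequalities remain true if $v^\ell$ is replaced with $v^0$. Multiplying all vectors by a common denominator gives the desired loop. ∎

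## 5 Frontier-Guarded TGDs

This section proves our main result.

**Theorem 9.** *Let $q$ be a Boolean CQ whose core has a batch-hard component. Then the sets $\mathcal T$ of frontier-guarded TGDs such that $q$ is linear w.r.t. $\mathcal T$ are not recursively enumerable. This remains true if the arity of the symbols and the number of atoms per TGD are bounded by a suitable constant that depends only on $q$.*

We may assume that $q$ is a core. Let $p$ be the component in question, with variables $\bar y=(y_1,\dots,y_k)$. We have $k\ge1$, since a nullary atom is not batch-hard. We translate a register system $\mathcal R$ with $d$ registers into a set of TGDs $\mathcal T_{\mathcal R}$, and then treat the two cases of Lemma 8.

### 5.1 The Constraints

For every state $s$, we use a fresh symbol $R_s$ of arity $4d$. We call a tuple $\bar r$ of this length a *record*. It consists of $d$ *blocks* $\bar r_1,\dots,\bar r_d$ of four entries each. Every block $\bar r_i$ in turn consists of two pairs, $\bar r_{i,1}$ and $\bar r_{i,2}$.

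A *test* of a move $e$ is a tuple $\tau=(e,i,g,j,b)$ with $(i,g,j)\in\Delta_e$ and $b\in\{1,2\}$. For a pair $\pi$ and a block $\bar x=(x_1,x_2,x_3,x_4)$, define
$$\mathsf{test}_\tau(\pi,\bar x,w,\bar y)=\begin{cases}O^\tau(\pi,w,\bar y)\wedge p^\tau(w,x_1,x_2,x_3,x_4;\bar y)&\text{if }g=\frac12,\\[1mm] O_1^\tau(\pi,w,\bar y,x_1)\wedge O_2^\tau(\pi,w,\bar y,x_2)\wedge p^\tau(w,x_1,x_2;\bar y)&\text{if }g=2.\end{cases}$$
All symbols here are fresh and private to $\tau$. We call the facts that use a symbol $O^\tau$, $O_1^\tau$ or $O_2^\tau$ the *$O$-facts*.

The pair $\pi$ plays the role of $r$ in Example 5. Suppose that the pairs in $\bar x$ are known to come from a set $H$. We will see that a test of the first kind then costs $|H|^2$ operations per $O$-fact, while a test of the second kind costs about $|H|^{1/2}$. This is where the factors $\frac12$ and $2$ come from.

The set $\mathcal T_{\mathcal R}$ consists of the following TGDs.

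**(T1)** For the root $s$, the TGD $q\to\exists\bar r\,R_s(\bar r)$.

**(T2)** For every move $e$ from $s$ to $s'$, the TGD
$$q\wedge R_s(\bar r)\ \to\ \exists\bar r'\,\exists(w_\tau,\bar y_\tau)_\tau\ \Big(R_{s'}(\bar r')\wedge\bigwedge_{\tau=(e,i,g,j,b)}\mathsf{test}_\tau(\bar r_{i,b},\bar r'_j,w_\tau,\bar y_\tau)\Big),$$
where $\tau$ ranges over the tests of $e$.

**(T3)** For every state $s$, and every way of choosing one test $\tau_e=(e,i_e,g_e,j_e,b_e)$ for each move $e$ that leaves $s$, the TGD
$$R_s(\bar r)\wedge\bigwedge_{e}\mathsf{test}_{\tau_e}(\bar r_{i_e,b_e},\bar x_e,w_e,\bar y_e)\ \to\ q.$$

Thus, if $q$ is true, all tests at all records succeed, and the tests of one move share a successor record $\bar r'$. Conversely, to conclude that $q$ is true, it is enough to pass one test per move at a single record.

The TGDs (T1) and (T3) have an empty frontier, and the frontier of (T2) is guarded by $R_s(\bar r)$. For the systems of Lemma 8, the arities and the number of atoms per TGD are bounded in terms of $q$ alone.

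### 5.2 Systems without Loops

**Lemma 10.** *If $\mathcal R$ has no loop, then $q$ is linear w.r.t. $\mathcal T_{\mathcal R}$.*

*Proof.* Let $D$ satisfy $\mathcal T_{\mathcal R}$. If $D$ has no fact of the form $R_s(\bar r)$, then $q$ is false by (T1). So assume that it has one.

*Levels.* For a pair of constants $\pi$, let $\nu(\pi)$ be the number of $O$-facts that start with $\pi$, plus the number of occurrences of $\pi$ as one of the $2d$ pairs of a fact $R_s(\bar r)$. Let $N=\sum_\pi\nu(\pi)$, so that $N\le2d\,|D|$. The *level* of a pair with $\nu(\pi)\ge1$ is
$$\lambda(\pi)=\lfloor\log_2(N/\nu(\pi))\rfloor\in\mathbb N .$$
For real $a\ge0$, let $H_a$ be the set of pairs of level at most $a$. Every $\pi\in H_a$ has $\nu(\pi)>N/2^{a+1}$. We therefore have
$$\nu(\pi)\cdot2^{\lambda(\pi)}\le N\qquad\text{and}\qquad|H_a|<2^{a+1}.\tag{1}$$
All levels can be computed in linear time.

*Choosing a record.* Associate with each fact $R_s(\bar r)$ the configuration $(s,v)$ given by
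$$v_i=\max\{\lambda(\bar r_{i,1}),\lambda(\bar r_{i,2})\}.$$
Let $C$ be the set of configurations that arise in this way. It is finite and non-empty, and $\mathcal R$ has no loop. Hence some $(s,v)\in C$ has no step to any member of $C$. Since $|C|=O((1+\log N)^d)$, we can find such a configuration within linear time by comparing all pairs of members of $C$. Fix a fact $R_s(\bar r)$ with this configuration.

*Cheap matches.* Let $\tau=(e,i,g,j,b)$ be a test of a move that leaves $s$. Put $\pi=\bar r_{i,b}$ and $a=\lambda(\pi)$. Consider the matches of $\mathsf{test}_\tau$ in $D$ whose first argument is $\pi$. We call such a match *cheap* if $(x_1,x_2)\in H_{ga}$ and, in the case $g=\frac12$, also $(x_3,x_4)\in H_{ga}$. We claim that the existence of a cheap match can be decided in linear time. It suffices to list, in linear time, a set of assignments that includes all cheap matches.

If $g=\frac12$, combine every fact $O^\tau(\pi,w,\bar y)$ with every choice of two pairs from $H_{a/2}$. By (1), this gives at most $\nu(\pi)\cdot2^{a+2}\le4N$ assignments.

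If $g=2$, we split by degree, as in the triangle algorithm of Alon, Yuster and Zwick [2]. Call a constant *heavy* if it is the first entry of more than $2^a$ pairs in $H_{2a}$. By (1), there are fewer than $2^{a+1}$ heavy constants. We list two kinds of assignments:

- every fact $O_1^\tau(\pi,w,\bar y,x_1)$ in which $x_1$ is not heavy, combined with every $x_2$ such that $(x_1,x_2)\in H_{2a}$;
- every fact $O_2^\tau(\pi,w,\bar y,x_2)$, combined with every heavy $x_1$.

Every cheap match is listed, and by (1) there are at most $\nu(\pi)\cdot2^{a+1}\le2N$ assignments. This proves the claim.

*The answer.* The algorithm returns true if and only if every move that leaves $s$ has a test with a cheap match. The number of tests is constant, so the total time is linear.

If the algorithm returns true, then the body of one of the TGDs (T3) has a match, so $q$ is true in $D$.

Conversely, suppose that $q$ is true in $D$, and let $e$ be a move from $s$ to some state $s'$. By (T2), there is a fact $R_{s'}(\bar r')$ such that every test $\tau=(e,i,g,j,b)$ has a match with $\pi=\bar r_{i,b}$ and $\bar x=\bar r'_j$. Let $(s',v')\in C$ be the configuration of this fact. There is no step from $(s,v)$ to $(s',v')$, so some demand $(i,g,j)\in\Delta_e$ has $v'_j\le g\,v_i$. Choose $b$ with $\lambda(\bar r_{i,b})=v_i$. Both pairs of $\bar r'_j$ have level at most $v'_j\le g\,\lambda(\bar r_{i,b})$. Hence the match of the test $(e,i,g,j,b)$ is cheap. As $e$ was arbitrary, the algorithm returns true. ∎

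### 5.3 Systems with Loops

Given a loop, we build a database in which the sizes of the relevant sets follow the loop. The slack in the demands leaves enough room to fill the $O$-relations with all possible facts, much like the flooding in [10]. We can therefore satisfy the TGDs without knowing whether $q$ is true.

**Lemma 11.** *Suppose that $\mathcal R$ has a loop that visits every state. Then there is a $K\ge1$ such that, from an $(n,K)$-batch for $p$, one can compute in time $O(n^{K+1})$ a database $D$ that satisfies $\mathcal T_{\mathcal R}$ and in which $q$ is true if and only if the batch is positive.*

*Proof.* Let the loop have length $\ell$. For $t\in\mathbb Z_\ell$, let its $t$-th step lead from $(s_t,v^t)$ to $(s_{t+1},v^{t+1})$ by the move $e_t$. Each demand holds with slack at least $\frac12$. After multiplying all vectors by $2k$, we have
$$v^{t+1}_j\ge g\,v^t_i+k\qquad\text{for all }(i,g,j)\in\Delta_{e_t}.\tag{2}$$
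Choose $K\ge1$ such that $K\ge4\sum_jv^t_j$ for all $t$, and let $(D_\beta)$ be an $(n,K)$-batch.

We view the elements of $[n]^m$ as strings of length $m$. Put
$$X^t_j=\{t\}\times[n]^{v^t_j},\qquad\mathrm{Rec}^t=(X^t_1)^4\times\dots\times(X^t_d)^4.$$
We call $t$ the *position* of the constants in $X^t_j$. Every $\beta\in[n]^K$ defines a record $\beta^t\in\mathrm{Rec}^t$. To obtain its $j$-th block, cut the first $4v^t_j$ letters of $\beta$ into four consecutive strings of equal length, and pair each of them with $t$.

The database $D$ has four parts.

**(a) The relations of $q$.** Let $U$ be the disjoint union of the $D_\beta$. Take the disjoint union of $U\times D_p$ and the canonical database of the other components of $q$.

**(b) Records.** Add $R_{s_t}(\bar r)$ for all $t$ and all $\bar r\in\mathrm{Rec}^t$.

**(c) Tests on the loop.** Do the following for every $t$ and every test $\tau=(e_t,i,g,j,b)$. Let $h=4$ if $g=\frac12$, and $h=2$ if $g=2$. Let $W=[n]^{K-hv^{t+1}_j}$.

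- For every $\beta$, let $x_1,\dots,x_h$ be the first $h$ entries of the $j$-th block of $\beta^{t+1}$, and let $w\in W$ be the suffix of $\beta$ that follows them. Add $S^\tau(w,x_1,\dots,x_h,\bar c)$ for every fact $S(\bar c)\in D_\beta$.
- For all $\pi\in(X^t_i)^2$, $w\in W$ and $\bar c\in[n]^k$, add $O^\tau(\pi,w,\bar c)$ if $g=\frac12$. If $g=2$, add instead $O_1^\tau(\pi,w,\bar c,x)$ and $O_2^\tau(\pi,w,\bar c,x)$ for all $x\in X^{t+1}_j$.

**(d) Tests off the loop.** Do the following for every $t$ and every move $e\ne e_t$ from $s_t$ to a state $s'$. Since the loop visits $s'$, we can fix a fact $R_{s'}(\bar r^*)$ from part (b). For every test $\tau=(e,i,g,j,b)$ and every $\pi\in(X^t_i)^2$, add all atoms of $\mathsf{test}_\tau(\pi,\bar r^*_j,*,(*,\dots,*))$ as facts. Here $*$ is a constant that does not occur in (a)–(c).

*Size.* Part (a) and the facts $S^\tau(\dots)$ of part (c) have total size $O(n^{K+1})$. Parts (b) and (d) have size $O(n^K)$ by the choice of $K$. For fixed $t$ and $\tau$, the number of $O$-facts in (c) is
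$$n^{\,2v^t_i+K-4v^{t+1}_j+k}\quad\text{if }g=\tfrac12,\qquad\qquad2\,n^{\,2v^t_i+K-v^{t+1}_j+k}\quad\text{if }g=2.$$
By (2), both exponents are at most $K$. Each fact can be produced in constant time, so $D$ can be built in time $O(n^{K+1})$.

*Truth of $q$.* Only part (a) uses symbols of $q$. If the batch is positive, then $p$ is true in $U\times D_p$, and so $q$ is true in $D$.

Conversely, let $f$ be a match of $q$ in $D$. Let $\rho$ be the homomorphism from part (a) to $D_q$ that projects $U\times D_p$ to $D_p$ and is the identity elsewhere. As $q$ is a core, $\sigma=\rho\circ f$ is an automorphism. The match $f\circ\sigma^{-1}$ sends each variable to one of its $\rho$-preimages, so it sends $p$ into $U\times D_p$. Thus $p$ is true in $U$. Being connected, it is true in some $D_\beta$.

*The TGDs hold if the batch is positive.* The TGDs (T3) hold because $q$ is true, and (T1) holds because the loop visits the root. For (T2), take a fact $R_{s_t}(\bar r)$ with $\bar r\in\mathrm{Rec}^t$ and a move $e$ that leaves $s_t$. If $e\ne e_t$, then part (d) satisfies the head. If $e=e_t$, choose $\beta$ such that $p$ has a match $\bar c\in[n]^k$ in $D_\beta$, and let $\bar r'=\beta^{t+1}$. For each test $\tau$ of $e$, let $\bar y_\tau=\bar c$, and let $w_\tau$ be the suffix of $\beta$ used for $t$ and $\tau$ in (c). All head atoms are then facts of (b) or (c).

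*The TGDs hold if the batch is not positive.* Now $q$ is false, so (T1) and (T2) hold. We show that no body of a TGD (T3) has a match. Suppose that one has, using the fact $R_{s_t}(\bar r)$ with $\bar r\in\mathrm{Rec}^t$. The body contains a test $\tau$ of the move $e_t$, and this test is matched with a pair $\pi$ of constants of position $t$.

At position $t$, part (d) adds no facts for tests of $e_t$. Hence the $O$-facts in the match of $\tau$ come from (c), and so $w\ne*$. It follows that all facts $S^\tau(w,x_1,\dots,x_h,\bar c)$ in this match also come from (c). They share the values $x_1,\dots,x_h,w$, and concatenating the strings in these values recovers $\beta$. So they all stem from the same $D_\beta$. Then $p$ is true in $D_\beta$, a contradiction. ∎

*Proof of Theorem 9.* Given seven matrices, compute $\mathcal R$ as in Lemma 8, and then $\mathcal T_{\mathcal R}$. If there is no negative word, then $q$ is linear w.r.t. $\mathcal T_{\mathcal R}$ by Lemma 10. If there is one, then by Lemma 11 a linear time algorithm would decide $(n,K)$-batches for $p$ in time $O(n^{K+1})$, for some $K$. This is impossible because $p$ is batch-hard. We thus have a many-one reduction from the absence of negative words, which is not recursively enumerable. ∎

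Under the batch hypothesis, Theorem 9 applies to at least one CQ. Under VUTD, Proposition 2 shows that it applies to every CQ with a cyclic core. A CQ with an acyclic core is linear w.r.t. every set of TGDs [19], so we obtain the following.

**Corollary 12.** *Assume VUTD, and let $q$ be a Boolean CQ. The problem of deciding whether $q$ is linear w.r.t. a given set of frontier-guarded TGDs is trivial if the core of $q$ is acyclic, and undecidable otherwise.*

## 6 Non-Recursive TGDs

In Example 4, linear time evaluation followed from an inequality between numbers of matches. We now show that every inequality of the form $\#P\le\#Q$ can play this role. A CQ $P$ is *bag contained* in a CQ $Q$ if $\#P(D)\le\#Q(D)$ for all databases $D$. This is also known as containment under bag-set semantics.

**Theorem 13** ([12, Theorem 1], [16, Theorem 1.1]). *Bag containment of acyclic Boolean CQs without constants is co-r.e.-complete. In particular, it is not recursively enumerable.*

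**Theorem 14.** *Assume the batch hypothesis. The pairs $(q,T)$ of a Boolean CQ and a single TGD such that $q$ is linear w.r.t. $\{T\}$ are not recursively enumerable. This holds even if $T$ is full, has an acyclic body, and has a single head atom whose symbol occurs neither in the body nor in $q$.*

*Proof.* Fix a batch-hard CQ $p$ with variables $\bar y=(y_1,\dots,y_k)$. Let $P$ and $Q$ be acyclic CQs. Add to each of them an atom $A(u)$, with $A$ a fresh symbol and $u$ a fresh variable. This multiplies both numbers of matches by $|A|$, so it does not affect bag containment. Let $\bar x$ and $\bar z$ list the variables of $P$ and $Q$, and write $P(\bar x)$ and $Q(\bar z)$ for their conjunctions of atoms. With fresh symbols $O$ and $V$, define
$$q\leftarrow O(w,\bar y)\wedge p^+(w,\bar x;\bar y)\wedge P(\bar x),\qquad\quad T:\ \ O(w,\bar y)\wedge Q(\bar z)\to V(w,\bar y,\bar z).$$
By Theorem 13, it suffices to show that $q$ is linear w.r.t. $\{T\}$ if and only if $P$ is bag contained in $Q$.

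First assume containment, and let $D$ satisfy $T$. Every atom of $p^+$ contains all of $\bar x$. Project the relation of one such atom to $\bar x$, and keep the tuples that satisfy $P(\bar x)$. This takes linear time, and gives a set $X$ that contains the $\bar x$-part of every match of $q$. We have
$$|O|\cdot|X|\ \le\ |O|\cdot\#P(D)\ \le\ |O|\cdot\#Q(D)\ \le\ |V|\ \le\ |D|.$$
So $O\times X$ is a list of at most $|D|$ assignments that includes all matches of $q$, and we can check them in linear time.

Now assume that containment fails on a database $E$. We may take $|A|=2$ in $E$. The numbers $a=\#P(E)$ and $b=\max\{\#Q(E),1\}$ then satisfy $a>b$. We amplify this gap by taking powers, a standard technique for homomorphism inequalities (see, e.g., [16, 17]). For $n\ge2$, let $t$ be the least integer with $(a/b)^t\ge n^k$. Let $X$ and $Z$ be the sets of matches of $P$ and $Q$ in the power $E^t$, so that $|X|=a^t$ and $|Z|\le b^t$. Since $t=O(\log n)$, there is a constant $K\ge1$ such that $a^t\le n^K$ and such that $E^t$, $X$ and $Z$ can be computed in time $O(n^K)$.

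Let $(D_\beta)$ be an $(n,K)$-batch for $p$. Take a set $W$ of size $\lceil n^K/a^t\rceil\le2n^K/a^t$ and an injection $\beta\mapsto(w_\beta,\bar x_\beta)$ from $[n]^K$ to $W\times X$. Let $D$ consist of

- the facts of $E^t$;
- the facts $S^+(w_\beta,\bar x_\beta,\bar c)$, for all $\beta$ and all $S(\bar c)\in D_\beta$;
- the relations $O=W\times[n]^k$ and $V=W\times[n]^k\times Z$.

Then $D$ satisfies $T$. Each of $O$ and $V$ has size at most $|W|\,n^kb^t\le2n^K$, so $D$ can be built in time $O(n^{K+1})$.

A match of $p$ in $D_\beta$, together with $(w_\beta,\bar x_\beta)$, is a match of $q$ in $D$. Conversely, in a match of $q$, all atoms of $p^+$ share the value of $(w,\bar x)$. This value determines $\beta$, so these atoms give a match of $p$ in $D_\beta$. Hence $q$ is true in $D$ if and only if the batch is positive. As $p$ is batch-hard, $q$ is not linear w.r.t. $\{T\}$. ∎

## 7 Conclusion

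Assuming the batch hypothesis, and in particular assuming VUTD, linear time evaluation of CQs has no effective classification under frontier-guarded TGDs or under non-recursive sets of TGDs. The effective dichotomy of [10] for frontier-guarded full TGDs then becomes impossible if either of its two conditions is dropped. The same holds for the dichotomy for non-recursive sets if the bounds on head arity and frontier size are dropped.

Several questions remain. The exponent $K$ in our reductions depends on a loop or a counterexample whose size cannot be bounded in advance. This is why we need hardness for all $K$, and it would be interesting to obtain undecidability from the triangle hypothesis alone. Theorem 14 uses heads of unbounded arity, so non-recursive sets with, say, ternary heads might still have an effective classification. Finally, the proof of Theorem 9 uses large frontiers to make the tests of a move share one successor record. We do not know whether the problem stays undecidable for frontier-guarded TGDs with one or two frontier variables.
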